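# Quasi-Newton preconditioners for the inexact Newton method at and near a simple fold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds for Broyden-updated preconditioners in the inexact Newton method depend on the norm of the inverse Jacobian at the solution. We show that this dependence disappears at and near a simple fold, provided that the preconditioner is applied on the right. The initial guess must be near the solution, in a narrow cone about the nearly null direction, and the forcing terms must be small and of Eisenstat–Walker type with exponent 2. If the initial preconditioner is close to the Jacobian on the complement of that direction, then from the second update on the preconditioned matrices are within about 1/3 of the identity in an adapted norm. Both the constant 1/3 and the exponent 2 are sharp. Under a mild limit on the number of updates, a scalar transversality condition on the initial preconditioner is enough to bound the condition numbers. This condition holds at the turning point of the discrete Bratu problem for every preconditioner with a nonnegative inverse.

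**Key words.** quasi-Newton method, updating preconditioners, inexact Newton method, singular Jacobian, turning point

**AMS subject classifications.** 65F08, 65F10, 65H10

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, have Jacobian $J(x)$ and a root $x^*$. Write $F_k=F(x_k)$, $J_k=J(x_k)$ and $J_*=J(x^*)$. The inexact Newton method [10] computes

$$J_ks_k=-F_k+r_k,\qquad \|r_k\|\le\eta_k\|F_k\|,\qquad x_{k+1}=x_k+s_k. \tag{1.1}$$

For large problems $s_k$ comes from a Krylov method with a preconditioner $B_k\approx J_k$. Bergamaschi, Bru, Martínez and Putti [4] obtain $B_k$ from an incomplete factorization or an approximate inverse, by Broyden updates along the Newton steps. They prove that

$$\|I-B_k^{-1}J_k\|<\frac{\delta_1'\alpha}{1-\delta_1\alpha},\qquad \alpha=\|J_*^{-1}\|, \tag{1.2}$$

where $\delta_1<1/\alpha$ and $\delta_1'$ bound the errors $B_k-J_*$ and $B_k-J_k$.

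One motivation given in [4] is that Jacobians often become more ill conditioned as the iteration proceeds. Yet (1.2) needs an initial error of order $1/\alpha$, and it is void when $J_*$ is singular. This is what happens at the turning point of the Bratu problem, the model problem of [4]. It is therefore natural to ask whether the updated preconditioner really deteriorates as $\alpha\to\infty$.

At a simple fold, which is the typical singularity of a one-parameter family, the answer depends on the side from which the preconditioner is applied. We prove the following.

- Near a fold, $J_kB_k^{-1}$, $k\ge2$, is close to an explicit nonsingular matrix, uniformly in $k$ and in $\alpha\le\infty$ (Theorem 3.4). We assume that $x_0$ lies in a narrow cone, that the forcing terms satisfy (3.1), and that the initial preconditioner satisfies a transversality condition. If it is not close to $J_*$, we also limit the number of updates between restarts.
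- If it is close to $J_*$ on the complement of the nearly null direction, the distance of $J_kB_k^{-1}$ from the identity is at most $1/3+\varepsilon$ in an adapted norm. A change of the secant vector, at no cost, reduces this to $\varepsilon$. The closeness required does not depend on $\alpha$ (Corollary 3.5).
- For exact Newton steps that approach a singular root linearly along a direction of nonzero curvature, we compute the limit of $J_kB_k^{-1}$ under a convergence and transversality assumption on $B_k$. The limit is nonsingular exactly when the root is a simple fold. Even then the left side of (1.2) is in general unbounded (Theorem 3.6).
- Near a fold, a constant forcing term allows steps that make $B_k$ singular. This is avoided by stopping the updates once convergence becomes fast (Propositions 4.2 and 4.3).

The theory of secant preconditioners goes back to J. M. Martínez [17], and symmetric updates are analyzed in [3, 5]. All these works assume that $J_*$ is nonsingular. The eigenvalue solver of [6] has singular Jacobians, but works on a subspace where they are definite. Pseudo-arclength continuation removes a fold by enlarging the system [11], whereas we leave the system unchanged.

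The behavior of Newton iterates at singular and nearly singular roots is classical [7, 9, 14, 15, 20]. Lemma 3.1 is a version of it with the uniformity that we need. The closest works in spirit are those of Decker and Kelley [8] and of Freitag and Spence [13]. In [8], continued by Mannel [16], Broyden's method itself is studied at a singular root, with $B_0$ within $O(\|x_0-x^*\|)$ of $J_0$. Our separate scaling of the null direction follows this literature. In [13] a rank-one change of the preconditioner controls the inner iteration counts of inverse iteration. We know of no earlier bound for a secant-preconditioned Jacobian that is uniform up to a singular root.

Section 2 defines the preconditioners and the assumptions, and Section 3 contains the analysis. Section 4 deals with the cost and the stopping criterion. Section 5 treats the Bratu problem, and conclusions are drawn in Section 6.

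## 2. Preconditioning by Broyden update near a fold

With $y_k=F_{k+1}-F_k$, the update of [4] is

$$B_{k+1}=\tilde B_k+\frac{(y_k-\tilde B_ks_k)s_k^T}{s_k^Ts_k}. \tag{2.1}$$

Normally $\tilde B_k=B_k$. At a *restart*, $\tilde B_k$ is a newly computed preconditioner, which is then corrected by (2.1). We call these matrices and $\tilde B_0=B_0$ the *seeds*. The updates that stem from one seed form a *cycle*.

We also consider the *modified update*, in which

$$y_k=2F_{k+1}-F_k. \tag{2.2}$$

For quadratic $F$ and exact steps this vector equals $J_{k+1}s_k$. Secant vectors of higher accuracy are a familiar device in optimization; see, e.g., [21].

**Example 2.1.** Let $F(t,z)=(t^2/2+tz,\ z)$, $x_0=(t_0,0)$ and $B_0=J_0$. Exact Newton steps give $x_k=(t_k,0)$ with $t_k=2^{-k}t_0$. For $k\ge1$, without restarts,

$$B_k=\begin{pmatrix}\frac32t_k&t_0\\0&1\end{pmatrix},\qquad 
B_k^{-1}J_k=\begin{pmatrix}\frac23&\frac23(1-2^k)\\0&1\end{pmatrix},\qquad
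J_kB_k^{-1}=\begin{pmatrix}\frac23&t_k-\frac23t_0\\0&1\end{pmatrix}.$$

Thus $B_k$ becomes singular at the same speed as $J_k$. Of the two preconditioned matrices, only the second stays bounded.

Norms are Euclidean. For a unit vector $\phi$ we put $\Pi=\phi\phi^T$ and $Q=I-\Pi$. A root is a *simple fold* if $\ker J_*=\operatorname{span}\{\phi\}$ and $F''(x^*)(\phi,\phi)\notin\operatorname{range}J_*$. To include nearby regular roots as well, we make the following *fold assumptions*, with parameters $\gamma$ and $\delta$.

1. $F(x^*)=0$, and $F$ is of class $C^2$ in a ball $\mathcal B$ centered at $x^*$.
2. There are a unit vector $\phi$, a vector $q$ and $\sigma\in[0,\delta]$ such that $J_*\phi=\sigma q$ and $M=q\phi^T+J_*Q$ is nonsingular.
3. For all $x\in\mathcal B$, $\ \|M^{-1}F''(x)\|\le\gamma$ and $\|M^{-1}(F''(x)(\phi,\phi)-q)\|\le\delta$.

Since $J_*=M(\sigma\Pi+Q)$, the number $\alpha$ is of order $1/\sigma$, and $\sigma=0$ is allowed. We set $\kappa=\|M\|\|M^{-1}\|$ and use the matrix norm $\|X\|_M=\|M^{-1}XM\|$.

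**Remark 2.2.** Let $\bar x$ be a simple fold of a $C^2$ map $\bar F$, with null vector $\bar\phi$, and put $q=\bar F''(\bar x)(\bar\phi,\bar\phi)$. Let $F$ be $C^2$-close to $\bar F$, with a root $x^*$ close to $\bar x$. The linear system

$$J_*\phi-\sigma q=0,\qquad \bar\phi^T\phi=1$$

is then nonsingular, and its solution $(\phi,\sigma)$ is close to $(\bar\phi,0)$. Rescale it so that $\|\phi\|=1$ and $\sigma\ge0$. Hence, for each $\delta>0$, the fold assumptions hold for all sufficiently close pairs $(F,x^*)$ in a ball of fixed radius, with $\gamma$ independent of $\delta$.

We compare the seeds with a fixed matrix $\hat B$, and define

$$N=q\phi^T+\hat BQ,\qquad T(\mu)=(\mu q\phi^T+J_*Q)N^{-1}. \tag{2.3}$$

If $\hat B$ is nonsingular, then $\det N=(\phi^T\hat B^{-1}q)\det\hat B$. So $N$ is nonsingular exactly when the *transversality condition* $\phi^T\hat B^{-1}q\ne0$ holds. The *seed assumptions*, with parameter $\beta$, are the following.

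4. $N$ is nonsingular, $\|M^{-1}N\|\le\beta$ and $\|N^{-1}M\|\le\beta$.
5. Every seed $S$ satisfies $\|M^{-1}S\|\le\beta$ and $\|M^{-1}(S-\hat B)Q\|\le\delta$.
6. Either $\hat B=J_*$, or each cycle has at most $\sigma^{-2}$ updates.

With a single seed one can take $\hat B=B_0$. Assumption 6 is no restriction when $\sigma=0$. It is mild otherwise, since by Lemma 3.1 the error is $O((3/5)^{1/\sigma^2})$ after that many steps.

## 3. Convergence analysis

### 3.1. A uniform bound

Write $e_k=x_k-x^*=t_k\phi+z_k$ with $z_k\perp\phi$. We assume that $x_0$ lies in the cone

$$W=\{x^*+t\phi+z\in\mathcal B:\ z\perp\phi,\ \ 0<t\le\delta,\ \ \|z\|\le\delta t\},$$

and that, for some $0<\bar\eta\le\delta/\kappa^3$,

$$\eta_0\le\bar\eta\,t_0,\qquad \eta_k\le\bar\eta\left(\frac{\|F_k\|}{\|F_{k-1}\|}\right)^2\quad(k\ge1). \tag{3.1}$$

The second inequality is Choice 2 of Eisenstat and Walker [12] with exponent 2. When $\sigma=0$ it may be replaced by $\eta_k\le\bar\eta$. The steps may be computed in any way that satisfies (1.1).

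Multiplying $F$ and the seeds by $M^{-1}$ multiplies every $J_k$, $r_k$ and $B_k$ by $M^{-1}$. The three lemmas below refer to this scaled problem, in which

$$M=I,\qquad q=\phi,\qquad J_*=\sigma\Pi+Q.$$

For the scaled quantities, (3.1) gives

$$\|r_0\|\le\delta t_0\|F_0\|,\qquad \|r_k\|\le\delta\,\frac{\|F_k\|^3}{\|F_{k-1}\|^2}\quad(k\ge1). \tag{3.2}$$

The alternative condition for $\sigma=0$ gives $\|r_k\|\le\delta\|F_k\|$.

In this subsection $O(\xi)$ is a scalar, vector or matrix of norm at most $C\xi$, where $C$ depends only on $\gamma$ and $\beta$. We take $\delta$ smaller than a constant that depends only on $\gamma$ and $\beta$. Finally, put

$$a_k=\sigma+t_k,\qquad f_k=\sigma t_k+\tfrac12t_k^2,\qquad\text{so that}\quad \tfrac12a_kt_k\le f_k\le a_kt_k.$$

The first lemma describes the iterates.

**Lemma 3.1.** *Let the fold assumptions and (3.1) hold, and let $x_0\in W$. Then all iterates lie in $W$, and for $k\ge0$*

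$$J_k=(I+O(\delta))(a_k\Pi+Q), \tag{3.3}$$

$$t_{k+1}=\frac{t_k^2}{2a_k}(1+O(\delta))\le\frac35t_k,\qquad f_{k+1}=\frac{f_k^2}{2a_k^2}(1+O(\delta)). \tag{3.4}$$

*For $k\ge1$,*

$$z_k=O(\delta f_k),\qquad F_k=f_k(\phi+O(\delta)). \tag{3.5}$$

*Proof.* Suppose that $x_k\in W$. We omit the index $k$ and write $+$ for $k+1$. By assumption 3, throughout $\mathcal B$,

$$F''(e,\phi)=t(\phi+O(\delta)),\qquad F''(e,e)=t^2(\phi+O(\delta)).$$

Taylor's formula about $x^*$ therefore gives

$$J\phi=a\phi+O(\delta t),\qquad JQ=Q+O(t),$$

$$F=f\phi+z+O(\delta t^2),\qquad Je-F=\tfrac12t^2(\phi+O(\delta)). \tag{3.6}$$

The first two relations prove (3.3). Assume for the moment that

$$\|r\|\le\delta t^2. \tag{3.7}$$

From $Je_+=Je-F+r$ and (3.3) we obtain $(a\Pi+Q)e_+=\frac12t^2(\phi+O(\delta))$. This gives the formula for $t_+$, and $z_+=O(\delta t^2)$. Hence $\|z_+\|/t_+=O(\delta a)\le\delta$ and $\|e_+\|\le\|e\|$, so that $x_+\in W$.

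The formula for $f_+$ follows from the identity

$$\sigma\frac{t^2}{2a}+\frac12\Big(\frac{t^2}{2a}\Big)^2=\frac{f^2}{2a^2}.$$

The right side is at least $t^2/8$, so $z_+=O(\delta f_+)$. Now (3.6) at $x_+$, together with $t_+^2\le2f_+$, gives (3.5) for the index $k+1$.

It remains to verify (3.7) by induction. For $k=0$ it follows from (3.2), because $\|F_0\|=O(\delta t_0)\le t_0$. For $k\ge1$, (3.6) gives $\|F_{k-1}\|\ge\phi^TF_{k-1}=f_{k-1}(1+O(\delta))$. Using (3.2), (3.4) and (3.5), we find

$$\|r_k\|\le\delta\frac{f_k^3}{f_{k-1}^2}(1+O(\delta))=\delta\frac{f_k^2}{2a_{k-1}^2}(1+O(\delta))\le\delta t_k^2,$$

since $f_k\le a_{k-1}t_k$. Under the alternative condition for $\sigma=0$, we have $\|r_k\|\le\delta\|F_k\|\le\delta t_k^2$ directly. ∎

The next lemma shows that the step is aligned with $\phi$ to within the small singular value of the Jacobian. This is the accuracy that the update needs. Define

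$$\ell_k=t_k-t_{k+1},\qquad v_k=-s_k/\ell_k=\phi+w_k,\qquad g_k=-y_k/\ell_k,$$

so that $w_k\perp\phi$ and $B_{k+1}v_k=g_k$. Let $b_k=(a_k+a_{k+1})/2$ for the usual update, and $b_k=a_{k+1}$ for the modified one.

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, for $k\ge0$,*

$$\tfrac12-O(\delta)\le a_{k+1}/a_k\le1,\qquad w_k=O(\delta),\qquad g_k=J_*v_k+O(t_k).$$

*For $k\ge1$,*

$$w_k=O(\delta a_k),\qquad g_k=b_k(\phi+O(\delta)). \tag{3.8}$$

*Proof.* The bounds on $a_{k+1}/a_k$ follow from (3.4) and $\sigma+t^2/(2a)=(a^2+\sigma^2)/(2a)$.

We have $\frac25t_k\le\ell_k\le t_k$ and $w_k=(z_k-z_{k+1})/\ell_k$. The two estimates of $w_k$ thus follow from $x_k,x_{k+1}\in W$ and from (3.5), respectively.

On the segment from $x_k$ to $x_{k+1}$ we have $J(x)=J_*+O(t_k)$. Also $F_{k+1}=O(t_k^2)$. Hence $g_k=J_*v_k+O(t_k)$ for both choices of $y_k$.

Finally, $f_k-f_{k+1}=\ell_k(a_k+a_{k+1})/2$ exactly, and (3.4) gives $f_k=a_k\ell_k(1+O(\delta))$. It follows that $f_k-2f_{k+1}=\ell_ka_{k+1}+O(\delta f_k)$. For $k\ge1$, (3.5) then yields $y_k=-\ell_kb_k\phi+O(\delta f_k)$ in both cases, and $f_k=O(\ell_kb_k)$. ∎

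We now show that the updates hardly change the preconditioner on $\phi^\perp$.

**Lemma 3.3.** *If the seed assumptions also hold, then $B_kQ=\hat BQ+O(\delta)$ for all $k\ge1$.*

*Proof.* Consider a cycle that begins with the seed $\tilde B_j$.

Suppose first that $\hat B=J_*$, and let $P_k$ be the orthogonal projector onto $v_k$. By (2.1) and Lemma 3.2,

$$B_{k+1}-J_*=(\tilde B_k-J_*)(I-P_k)+O(t_k).$$

Since $P_j=\Pi+O(\delta)$, assumption 5 gives $B_{j+1}-J_*=O(\delta)$. Each later update increases $\|B_k-J_*\|$ by at most $O(t_k)$, and $\sum_kt_k\le\frac52\delta$.

Suppose now that the cycle has at most $\sigma^{-2}$ updates. From (2.1),

$$\|(B_{k+1}-\tilde B_k)Q\|\le\|g_k-\tilde B_kv_k\|\,\|w_k\|. \tag{3.9}$$

For $k=j$ the right side is $O(\delta)$. For $k>j$ assume inductively that $\|B_kQ\|\le\beta+1$. The secant condition gives

$$g_k-B_kv_k=g_k-g_{k-1}-B_kQ(w_k-w_{k-1}).$$

This is $O(1)$ if $k=1$, and it is $O(a_{k-1})$ if $k\ge2$, by (3.8). So the right side of (3.9) is $O(\delta)$ for $k=1$ and $O(\delta a_{k-1}^2)$ for $k\ge2$. Over one cycle,

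$$\sum a_{k-1}^2\le2\sum(\sigma^2+t_{k-1}^2)=O(1).$$

Hence $B_{k+1}Q=\hat BQ+O(\delta)$. Since $\|\hat BQ\|=\|NQ\|\le\beta$, this also closes the induction. ∎

We can now state the main result, for the original unscaled problem.

**Theorem 3.4.** *Given $\gamma$ and $\beta$, there are $\delta_0>0$ and $C$, independent of $n$ and $\sigma$, with the following property. Let the fold and seed assumptions hold with $\delta\le\delta_0$, let $x_0\in W$, and let the forcing terms satisfy (3.1). Then $x_k\to x^*$, and for every $k\ge2$ the matrix $B_k$ is nonsingular and*

$$\|J_kB_k^{-1}-T(\mu_k)\|_M\le C\delta\qquad\text{for some }\mu_k\in[\tfrac23,1]. \tag{3.10}$$

*In particular,*

$$\|J_kB_k^{-1}\|_M\,\|B_kJ_k^{-1}\|_M\le\tfrac32\beta^2+C\delta.$$

*For the modified update one can take $\mu_k=1$.*

*Proof.* We work with the scaled problem, where $\|\cdot\|_M$ becomes the spectral norm, $N=\Pi+\hat BQ$ and $T(\mu)=(\mu\Pi+Q)N^{-1}$. Let $k\ge1$. By Lemmas 3.2 and 3.3,

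$$B_{k+1}\phi=g_k-B_{k+1}Qw_k=b_k(\phi+O(\delta)).$$

Together with Lemma 3.3, this gives the factorization

$$B_{k+1}=(N+O(\delta))(b_k\Pi+Q).$$

Thus $B_{k+1}$ is nonsingular. In the product $J_{k+1}B_{k+1}^{-1}$ the small factor $a_{k+1}$ of (3.3) meets the large factor $1/b_k$:

$$J_{k+1}B_{k+1}^{-1}=(I+O(\delta))\Big(\frac{a_{k+1}}{b_k}\Pi+Q\Big)(N+O(\delta))^{-1}.$$

The quotient $a_{k+1}/b_k$ equals 1 for the modified update. For the usual update it lies in $[\frac23-O(\delta),1]$, by Lemma 3.2. This proves (3.10). The second bound follows from $\|T(\mu)\|\le\beta$ and $\|T(\mu)^{-1}\|\le\frac32\beta$. ∎

If $\hat B=J_*$, then $N=M$ and $\|I-T(\mu)\|_M=1-\mu$. We obtain a counterpart of (1.2) in which $\alpha$ does not appear.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4 with $\hat B=J_*$, for all $k\ge2$,*

$$\|I-J_kB_k^{-1}\|_M\le\tfrac13+C\delta.$$

*For the modified update the bound is $C\delta$.*

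The constant $1/3$ cannot be lowered in any operator norm, because $J_kB_k^{-1}$ has the eigenvalue $2/3$ in Example 2.1.

### 3.2. The limit at a singular root

The next theorem shows why we apply the preconditioner on the right and restrict attention to folds. The fold assumptions are not made here, and the symbols $o$ and $O$ refer to $k\to\infty$.

**Theorem 3.6.** *Let $F$ be of class $C^2$, and let exact Newton iterates converge to a root $x^*$ with*

$$\frac{s_k}{\|s_k\|}\to-\phi,\qquad \frac{\|s_{k+1}\|}{\|s_k\|}\to\rho\in(0,1),\qquad q:=F''(x^*)(\phi,\phi)\ne0.$$

*Suppose that $B_{k+1}s_k=F_{k+1}-F_k$, that $B_kQ\to\hat BQ$, and that $N$ in (2.3) is nonsingular. Then $J_*\phi=0$, $B_k$ is nonsingular for large $k$, and*

$$J_kB_k^{-1}\to T(\mu),\qquad \mu=\frac{1-2\rho^2}{1-\rho^2}.$$

*The limit is nonsingular if and only if $x^*$ is a simple fold. In that case $\rho=\frac12$, $\mu=\frac23$, and*

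$$\|s_{k-1}\|\,B_k^{-1}J_k\to\tfrac23\Pi N^{-1}J_*. \tag{3.11}$$

*The limit in (3.11) is nonzero unless $\psi^T\hat BQ=0$, where $\psi$ spans $\ker J_*^T$.*

*Proof.* Put $h_k=\|s_k\|$ and $u_k=-s_k/h_k$. Since the steps are exact, $F_{k+1}=\frac12h_k^2(q+o(1))$, and hence

$$F_k=\tfrac12\rho^{-2}h_k^2(q+o(1)). \tag{3.12}$$

Thus $J_ku_k=F_k/h_k\to0$, which gives $J_*\phi=0$.

Let $c_k=\frac12(\rho^{-2}-1)h_k$. The secant condition gives $B_{k+1}u_k=c_k(q+o(1))$. Moreover,

$$J_{k+1}u_k=J_ku_k-h_k(q+o(1))=c_k(\mu q+o(1)).$$

With $S_k=c_k^{-1}u_k\phi^T+Q$ we therefore have

$$B_{k+1}S_k\to N,\qquad J_{k+1}S_k\to\mu q\phi^T+J_*Q.$$

So $B_{k+1}$ is eventually nonsingular, $J_{k+1}B_{k+1}^{-1}\to T(\mu)$, and $c_kB_{k+1}^{-1}\to\Pi N^{-1}$.

The matrix $T(\mu)$ is nonsingular if and only if $\mu\ne0$ and $q\phi^T+J_*Q$ is nonsingular. The latter says that $x^*$ is a simple fold. Assume that it is one, so that $\psi^Tq\ne0$. Summing the steps gives $x_k-x^*=h_k(\phi+o(1))/(1-\rho)$, whence

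$$\psi^TF_k=\tfrac12(1-\rho)^{-2}h_k^2(\psi^Tq+o(1)).$$

Comparison with (3.12) gives $\rho=\frac12$. Thus $\mu=\frac23\ne0$ and $c_k=\frac32h_k$, which proves (3.11). The limit there vanishes exactly when $\psi^TN$ is a multiple of $\phi^T$, that is, when $\psi^T\hat BQ=0$. ∎

**Remark 3.7.** Let $B_k$ be given by (2.1) with bounded seeds. Since $\|y_k\|/h_k=O(h_k)$ is summable, the $B_k$ are bounded, and one update changes $\tilde B_kQ$ by $O(\|Qu_k\|)$. So $B_kQ\to\hat BQ$ whenever the seeds tend to $\hat B$ and the cycles have bounded length. Without restarts, $B_kQ$ converges if $\ker J_*$ has dimension one, because then $\|Qu_k\|=O(\|J_*u_k\|)=O(h_k)$.

The hypotheses on the steps hold at a simple fold for a large set of starting points [14]. They also hold for $F=(t^2,z^2)$, whose root has corank two, and for $F=(t^3,z-t^2)$, where $\rho=2/3$. In these two cases the limit is singular.

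### 3.3. The spectrum for symmetric problems

The matrix $T(\mu)$ has the eigenvector $q$, with eigenvalue $\mu$. We compare its other eigenvalues with those that exact deflation of the null vector [19] would leave.

Let $\sigma=0$, let $J_*$ be symmetric positive semidefinite, and let $\hat B$ be symmetric positive definite. Denote the eigenvalues of $\hat B^{-1}J_*$ by $0=\nu_1<\nu_2\le\dots\le\nu_n$. Let $\vartheta_1$ and $\vartheta_2$ be the acute angles that $\hat B\phi$ makes with $\phi$ and with $q$ in the inner product $x^T\hat B^{-1}y$. Put $\omega=\tan\vartheta_1\tan\vartheta_2$.

**Proposition 3.8.** *Let $\phi^T\hat B^{-1}q\ne0$ and $\mu\ne0$. Every eigenvalue $\xi\ne\mu$ of $T(\mu)$ satisfies $|\nu_j/\xi-1|\le\omega$ for some $j\ge2$. In particular $|\xi|\ge\nu_2/(1+\omega)$. If $\omega<1$, then also $\operatorname{Re}\xi>0$ and $|\xi|\le\nu_n/(1-\omega)$.*

*Proof.* We have $\xi\ne0$, and we may assume that $\xi$ differs from every $\nu_j$. Write an eigenvector as $N(\tau\phi+z)$ with $\phi^Tz=0$. Then $(J_*-\xi\hat B)z=(\xi-\mu)\tau q$. Hence $\tau\ne0$ and $\phi^T(J_*-\xi\hat B)^{-1}q=0$.

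Let $p_j$ be $\hat B$-orthonormal eigenvectors of $\hat B^{-1}J_*$, and put $c_j=p_j^T\phi$ and $d_j=p_j^Tq$. The last equation reads

$$c_1d_1=\sum_{j\ge2}\frac{c_jd_j}{\nu_j/\xi-1}.$$

Now $\sum_{j\ge2}c_j^2=c_1^2\tan^2\vartheta_1$ and $\sum_{j\ge2}d_j^2=d_1^2\tan^2\vartheta_2$, with $c_1d_1\ne0$. The Cauchy–Schwarz inequality gives $\min_{j\ge2}|\nu_j/\xi-1|\le\omega$. ∎

For small $\omega$, a single secant update thus has nearly the effect of deflation, although the null vector is never computed.

## 4. Notes on implementation

Theorem 3.4 makes no claim about $B_0$ and $B_1$. The first two systems can be solved with the seed alone, and a restart at $k=1$ keeps $B_1$ out of the Sherman–Morrison product used in [4]. If $J_k$ is symmetric, then $B_k^{-T}J_k=(J_kB_k^{-1})^T$, so a solver that preconditions on the left can use $B_k^T$.

### 4.1. The number of linear iterations

With a preconditioner that does not follow the singularity, the preconditioned matrix has an eigenvalue that tends to zero. An isolated small eigenvalue typically costs a number of extra iterations proportional to its logarithm [1]. The update removes this term.

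**Corollary 4.1.** *Let the hypotheses of Corollary 3.5 hold with $C\delta\le1/6$, and with equality in (3.1) for $k\ge1$. For $k\ge2$, let the systems be solved by right-preconditioned GMRES from the zero vector. The number of GMRES iterations spent on these systems until $\|F_k\|\le\mathrm{tol}<\|F_1\|$ is at most*

$$C'\big(1+\log(\|F_1\|/\mathrm{tol})\big),$$

*where $C'$ depends only on $\kappa$ and $\bar\eta$.*

*Proof.* We have $\|(I-J_kB_k^{-1})^m\|\le\kappa2^{-m}$, so step $k$ takes at most $1+\log_2(\kappa/\eta_k)$ iterations. If $K\ge2$ is the last step performed, the total is at most

$$(K-1)\big(1+\log_2(\kappa/\bar\eta)\big)+2\log_2(\|F_1\|/\|F_K\|),$$

where $\|F_K\|>\mathrm{tol}$. Since $f_k\le a_k^2/2$, (3.4) gives $f_{k+1}\le f_k/3$. By (3.5), $K-1\le\log_3(2\kappa\|F_1\|/\mathrm{tol})$. ∎

### 4.2. The forcing terms

The experiments of [4] use a constant forcing term. By Theorem 3.4, a small constant is safe after the first step when $\sigma=0$. For small $\sigma>0$ it is not, because a late step that leaves the direction $\phi$ can undo what the updates have learned.

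**Proposition 4.2.** *Let $0<2\sigma<\delta<1$, $\bar\eta>0$ and $0\le p<2$. There is a run of (1.1) and (2.1) with*

$$\eta_0=0,\qquad \eta_k\le\bar\eta\big(\|F_k\|/\|F_{k-1}\|\big)^p,$$

*that satisfies the fold and seed assumptions with $\gamma=1$, $\beta=2$ and $\hat B=J_*$, starts in $W$, and produces a singular $B_k$ with $k\ge2$.*

*Proof.* Take

$$F(t,z)=(\sigma t+t^2/2,\ z),\qquad x_0=(\delta,0),\qquad B_0=\begin{pmatrix}\sigma&\delta\\0&1\end{pmatrix},$$

and use no restarts. Make all steps exact except step $k$, where $r_k=(0,\tau\ell_{k+1})$ with $0\le\tau\le1$. The numbers $t_j$ do not depend on $\tau$, and (3.4) holds without the error terms.

We have $\|r_k\|\le t_{k+1}\le f_k^2/(2\sigma^3)$. The tolerance allows

$$\bar\eta\,(f_k/f_{k-1})^pf_k=\bar\eta\,(\sqrt2\,a_{k-1})^{-p}f_k^{1+p/2}.$$

Since $p<2$, the residual is admissible for large $k$.

The second row of every $B_j$ is $(0,1)$, so $\det B_j$ is its leading entry. The first row of $B_k$ is $(b_{k-1},\delta)$. The step $s_k=(-\ell_k,\tau\ell_{k+1})$ changes this row by at most $|b_k-b_{k-1}|+\delta\ell_{k+1}/\ell_k$, which tends to zero as $k\to\infty$. The next step is $s_{k+1}=-\ell_{k+1}(1,\tau)$. Since $b_j\to\sigma$, (2.1) gives

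$$\det B_{k+2}\to\sigma-\frac{\delta\tau}{1+\tau^2}\qquad(k\to\infty).$$

The limit is positive for $\tau=0$ and negative for $\tau=1$. For large $k$, by continuity, some $\tau$ makes $B_{k+2}$ singular. ∎

The residual in this proof is chosen by hand, not produced by a particular Krylov method. The proposition shows that a stopping test with exponent $p<2$ does not by itself exclude breakdown.

### 4.3. Freezing the preconditioner

A constant forcing term becomes safe if the updates stop when the linear phase of convergence ends.

**Proposition 4.3.** *Let the hypotheses of Theorem 3.4 hold up to the construction of $B_K$, $K\ge2$, and suppose that $\|F_K\|\le(\delta/\kappa)\|F_{K-1}\|$. If $B_k=B_K$ and $\eta_k\le\bar\eta$ for all $k\ge K$, then the conclusions of Theorem 3.4 remain true, with adjusted $\delta_0$ and $C$.*

*Proof.* In the scaled problem, (3.5) gives $f_K/f_{K-1}=O(\delta)$. By (3.4) this ratio is at least $t_{K-1}/(5a_{K-1})$. Hence $\sigma>0$ and $t_{K-1}=O(\delta\sigma)$. Also $J_*e_K=O(f_K)=O(t_{K-1}^2)$.

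Suppose that $k\ge K$ and $\|J_*e_k\|\le\|J_*e_K\|$. Then $\|e_k\|\le\|J_*e_k\|/\sigma=O(\delta t_{K-1})$. It follows that $x_k\in\mathcal B$ and

$$J_k=(I+O(\delta))J_*,\qquad \|e_k\|^2=O(\delta)\|J_*e_k\|.$$

Therefore $J_ke_{k+1}=r_k+O(\|e_k\|^2)$ has norm $O(\delta)\|J_*e_k\|$, and $\|J_*e_{k+1}\|\le\frac12\|J_*e_k\|$. By induction the iterates converge, and $J_kB_K^{-1}=(I+O(\delta))J_KB_K^{-1}$ for all $k\ge K$. ∎

For $2\le k<K$, with $K$ the first index that passes the test, (3.1) allows $\eta_k=\bar\eta(\delta/\kappa)^2$. With freezing, this one constant therefore serves for all $k\ge2$.

## 5. The Bratu problem

Consider

$$F_\lambda(u)=Au-\lambda\exp(u)=0, \tag{5.1}$$

where $A$ is an irreducible symmetric positive definite M-matrix and operations on vectors are componentwise. The Jacobian $A-\lambda\operatorname{diag}(\exp u)$ has a positive inverse whenever it is positive definite.

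The branch $u_\lambda$ through $u_0=0$ continues, and increases with $\lambda$, as long as the Jacobian is positive definite. Definiteness forces $\lambda\exp(u_i)<A_{ii}$. So the branch ends at a finite *turning point* $(\bar u,\lambda^*)$, where the Jacobian $\bar J$ is singular and positive semidefinite.

By the Perron–Frobenius theorem, $\ker\bar J$ is spanned by a unit vector $p>0$. We take

$$\bar\phi=-p,\qquad q=-\lambda^*\exp(\bar u)\,p^2<0.$$

Since $p^Tq\ne0$, the turning point is a simple fold.

Let the seeds be $S(u,\lambda)$, evaluated at the current iterate. We assume that $S$ is continuous at $(\bar u,\lambda^*)$ and that $\hat B=S(\bar u,\lambda^*)$ is nonsingular with $\hat B^{-1}\ge0$. This covers $A$ itself and its Jacobi, ILU(0) and AINV preconditioners [2, 18]. It also covers ILU(0) of the current Jacobian, provided that the pivots for $\bar J$ are nonzero. Then $\bar\phi^T\hat B^{-1}q>0$, so transversality is automatic. Let $\bar T(\mu)$ be the matrix (2.3) at the turning point.

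**Theorem 5.1.** *Apply (1.1) and (2.1) to (5.1) from the zero vector, with such seeds and a restart every $k_{\max}$ steps. For each $\varepsilon>0$ there are $\lambda_0<\lambda^*$, $\eta>0$ and $k_0$ with the following property. Let $\lambda_0\le\lambda\le\lambda^*$, and let*

$$\eta_0\le\eta,\qquad \eta_k\le\eta\min\{1,\ (\|F_k\|/\|F_{k-1}\|)^2\}\quad(k\ge1).$$

*Then the iterates converge to $u_\lambda$, and for all $k\ge k_0$*

$$\|J_kB_k^{-1}-\bar T(\mu_k)\|\le\varepsilon\qquad\text{for some }\mu_k\in[\tfrac23,1].$$

*In particular, for small $\varepsilon$, the condition numbers of these matrices are bounded uniformly in $k$ and $\lambda$.*

*Proof.* First take $\lambda=\lambda^*$ and exact steps. Put $d_k=\bar u-x_k$, so that $d_0>0$. If $d_k>0$, then $J_k$ is positive definite and

$$d_{k+1}=\lambda^*J_k^{-1}\big[\exp(x_k)(\exp d_k-1-d_k)\big]>0. \tag{5.2}$$

By concavity $F_k\le0$ for every $k$. The iterates therefore increase and converge to a root $u$. With $d=u-\bar u$,

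$$0=p^TF_{\lambda^*}(u)=-\lambda^*p^T\big[\exp(\bar u)(\exp d-1-d)\big],$$

which forces $u=\bar u$. Now $J_k^{-1}/\|J_k^{-1}\|\to pp^T$, and the bracket in (5.2) is positive. Hence $d_k/\|d_k\|\to p$.

Next we apply Remark 2.2 to the roots $u_\lambda$. The solution $(\phi,\sigma)$ with $\phi$ near $\bar\phi$ has $\sigma\ge0$, because $\sigma\phi^Tq=\phi^TJ_*\phi\ge0$ and $\phi^Tq>0$. The constants $\gamma$, $\beta$ and $\kappa$ can be bounded uniformly for $\lambda$ near $\lambda^*$. Choose $\delta\le\delta_0$ with $\kappa C\delta\le\varepsilon/2$.

For a small enough ball, of fixed radius, and $\lambda$ near $\lambda^*$, the fold assumptions hold. So do the seed assumptions for seeds evaluated in that ball, since $\sigma\to0$ as $\lambda\to\lambda^*$. We may also assume that $\|T(\mu)-\bar T(\mu)\|\le\varepsilon/2$ for $\mu\in[\frac23,1]$.

By the first part there is a restart index $j$ at which the exact iterate for $\lambda^*$ lies in the interior of $W$. The first $j$ steps depend continuously on $\lambda$ and on the residuals. Hence, for $\lambda$ near $\lambda^*$ and small $\eta$, we have $x_j\in W$ with $t_j$ bounded away from zero. After reducing $\eta$ again, (3.1) holds with $x_j$ as the initial point. Theorem 3.4 gives the result with $k_0=j+2$. ∎

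Without the update, the condition number of $J_kS(x_k,\lambda)^{-1}$ tends to infinity as $k\to\infty$ and $\lambda\to\lambda^*$, because the matrix tends to $\bar J\hat B^{-1}$. Recomputing the seed at every step does not prevent this. One rank-one correction, with $k_{\max}=1$, does.

## 6. Conclusions

Near a simple fold the Newton steps follow the nearly null direction closely enough for the Broyden update to reproduce the small singular value of the Jacobian, up to a factor of about $3/2$ at worst. Under the assumptions of Theorem 3.4, the right-preconditioned Jacobians therefore remain well conditioned however large $\|J_*^{-1}\|$ is. The initial preconditioner need not be accurate. In the setting of Theorem 3.6, this fails at every other singular root.

The general theorem is local, and the bound on the number of GMRES iterations is proved only for seeds close to the Jacobian on $\phi^\perp$. The constants in Theorem 5.1 depend on $A$, and we have not shown that they are independent of the mesh. We report no numerical experiments, so the gain in computing time remains to be measured.
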